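# Global Convergence of Hartree-Fock Gradient Flows in the Thomas-Fermi Limit and Application to Random Initial Orbitals

Claude

*Autonomous unpublished manuscript*

In this article, we study gradient flows of the spinless Hartree-Fock functional for neutral atoms and molecules with $N\to\infty$ electrons, in the Thomas-Fermi scaling and at leading order in $N$. We consider the $L^2$ flow, the triangular flow, and $H^1$ flows whose gradient weight tends to zero in this scaling. Among initial data of bounded energy per electron, we determine exactly those which the ground state attracts, in time average, within a scaled time independent of $N$. If the initial orbital energies are bounded above, a squared overlap $e^{-\Sigma N}$ with the ground state gives an energy error per electron of at most $\Sigma/(2t)+o(1)$. No spectral gap is needed, and the result applies to Gaussian random orbitals. In a Hermite basis of size proportional to $N$, we also compute the limit of the unpreconditioned triangular flow from uniformly random orbitals. It is a family of Fermi-Dirac distributions at temperature $1/(2t)$, whose energy error is asymptotic to $\pi^2g_F/(24t^2)$, where $g_F$ is the density of states at the Fermi level.

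*Keywords: Hartree-Fock equations; gradient flows; global convergence; Thomas-Fermi theory; random initialization*

## I. INTRODUCTION

In electronic structure theory, the Hartree-Fock ground state of $N$ electrons is the Slater determinant of least energy. Finding it is a nonconvex problem, usually attacked by self-consistent iterations [1]. Alouges and Audouze [2] proposed to follow a gradient flow instead, in three forms: an $L^2$ flow, a preconditioned $H^1$ flow, and a triangular flow which also sorts the orbitals. For a linear eigenvalue problem with a gap, the $L^2$ flow converges to the lowest eigenspace exactly when the initial space has a nonsingular overlap with it [3]. For the Hartree-Fock functional, [2] obtains the decrease of the energy, and names systems with more electrons as a goal.

Later results are mainly of two kinds. After discretization, gradient methods converge to some critical point [4] (see [5] for Kohn-Sham flows). Near a nondegenerate minimizer, they converge linearly [6, 7]. Neither kind says which energy is reached from a distant starting point, or how the time depends on $N$. Convergence to the ground state is known for one positive orbital [8], but the argument relies on positivity. Generic avoidance of saddle points does not settle the question, since passing near saddles can take a time exponential in the dimension [9]. Nevertheless, random initial orbitals are observed to work [10].

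In this article, we answer these questions at the leading order $N^{7/3}$ of the energy of a large neutral system, with the true Coulomb interactions. At this order, the overlap criterion of the linear problem has an exact nonlinear counterpart (Theorem 3.1). For bounded initial orbital energies, an exponentially small overlap gives a convergence rate that involves neither $N$ nor a gap. These results concern the equations in $\mathbb R^3$, and allow $H^1$ preconditioning with a vanishing weight. For the unpreconditioned flow in a Hermite basis, started at random, we identify the whole trajectory (Theorems 4.1 and 4.2). Although the flow has no noise and no fractional occupation numbers, its limit is an annealing at temperature $1/(2t)$.

Several ingredients come from elsewhere. Our Lyapunov function is a regularized determinantal version of the relative entropy used for mirror descent [11]. Small commutators with the density matrix are a standard tool for real-time fermionic dynamics [12]. In the linear case, the Fermi-Dirac law is a form of the known approximation of expected random projections [13]. For equilibrium states, the semiclassical Fermi-Dirac limit is derived in [14]. What has to be added here is control of the self-consistent operator along the flow, far from equilibrium.

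Section II introduces the flows and the facts we need from Thomas-Fermi theory. Section III proves the convergence theorem and applies it to random orbitals. Section IV treats the limit of the triangular flow.

## II. GRADIENT FLOWS IN THE THOMAS-FERMI REGIME

### A. The Linear Eigenvalue Problem

Let $B$ be a Hermitian matrix, and let the columns of $\Phi_*$ be orthonormal eigenvectors for its $N$ smallest eigenvalues $\lambda_i$. Along the flow $\dot\Phi=-B\Phi+\Phi\Phi^*B\Phi$ with $\Phi^*\Phi=I$, Liouville's formula gives

$$\frac{d}{dt}\log|\det\Phi_*^*\Phi|^2=2\Big(\operatorname{tr}\Phi^*B\Phi-\sum_{i\le N}\lambda_i\Big).$$

The determinant has modulus at most one and the right-hand side is nonincreasing. Hence

$$\operatorname{tr}\Phi(t)^*B\Phi(t)-\sum_{i\le N}\lambda_i\le\frac1{2t}\log\frac1{|\det\Phi_*^*\Phi(0)|^2}.\tag{1}$$

This is the estimate we shall extend. In the nonlinear case the operator does not leave the ground state invariant, and nothing prevents the determinant from vanishing. We will have to regularize it.

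### B. The Hartree-Fock Flows

Consider $N$ spinless electrons and finitely many nuclei of charges $Nz_k$ at positions $N^{-1/3}\bar x_k$. The $\bar x_k$ and $z_k>0$ are fixed, with $\sum z_k=1$. A single nucleus gives the sequence of neutral atoms. We measure lengths in units of $N^{-1/3}$, energies in units of $N^{4/3}$ and times in units of $N^{-4/3}$. Set

$$\hbar=N^{-1/3},\quad p=-i\hbar\nabla,\quad W(x)=\sum_k\frac{z_k}{|x-\bar x_k|},\quad D(\rho)=\frac12\iint\frac{\rho(x)\rho(y)}{|x-y|}\,dx\,dy .$$

An $L^2$-orthonormal family $\Phi=(\varphi_1,\dots,\varphi_N)$ in $H^1(\mathbb R^3;\mathbb C)$ is viewed as an isometry $\mathbb C^N\to L^2$, with projector $\gamma=\Phi\Phi^*$. Let

$$\rho_\gamma(x)=\frac{\gamma(x,x)}N,\qquad V_\gamma=\rho_\gamma*\frac1{|x|},\qquad X_\gamma(x,y)=\frac{\gamma(x,y)}{N|x-y|}.$$

The Hartree-Fock energy and the Fock operator are

$$E(\gamma)=\operatorname{tr}\big((p^2-W)\gamma\big)+ND(\rho_\gamma)-\tfrac12\operatorname{tr}(X_\gamma\gamma),\qquad H_\gamma=p^2-W+V_\gamma-X_\gamma.$$

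The minimum $E_N$ of $E$ is attained [15]. We call *approximate ground states* any sequence $\Phi^{\rm gs}$ with $E(\gamma^{\rm gs})=E_N+o(N)$.

The operator, trace and Hilbert-Schmidt norms are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For $\alpha\ge0$, let $\langle\Xi,Y\rangle=\operatorname{tr}\Xi^*Y$ and $\langle\Xi,Y\rangle_\alpha=\langle\Xi,Y\rangle+\alpha\langle p\Xi,pY\rangle$. The gradient flow is defined by

$$\Phi^*\dot\Phi=0,\qquad\langle\Xi,\dot\Phi\rangle_\alpha=-\langle\Xi,H_\gamma\Phi\rangle\quad\text{for all }\Xi\in(H^1)^N\text{ with }\Phi^*\Xi=0.\tag{2}$$

It preserves orthonormality and satisfies

$$\frac d{dt}E(\gamma)=-2\|\dot\Phi\|_\alpha^2.\tag{3}$$

It has a unique solution in $C([0,\infty);H^1)\cap C^1((0,\infty);H^1)$. Indeed, for $\alpha>0$ it is a smooth ODE in $(H^1)^N$, and (3) excludes blow-up. For $\alpha=0$ it is the semilinear heat equation $\dot\Phi=-H_\gamma\Phi+\Phi\Phi^*H_\gamma\Phi$. By Hardy's inequality, the nonlinearity is Lipschitz from bounded sets of $H^1$ to $L^2$. The theory of [16, Chap. 3] then applies, and the energy bounds the $H^1$ norm.

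The case $\alpha=0$ is the $L^2$ flow of [2]. The triangular flow of [2] is

$$\dot\varphi_i=-H_\gamma\varphi_i+2\sum_{j<i}\langle\varphi_j,H_\gamma\varphi_i\rangle\varphi_j+\langle\varphi_i,H_\gamma\varphi_i\rangle\varphi_i.\tag{4}$$

It differs from the $L^2$ flow by a time-dependent unitary mixing of the orbitals, so it has the same $\gamma(t)$.

**Remark 2.1.** For $\alpha>0$, (2) is a weighted version of the $H^1$ flow of [2], with variations taken orthogonal to the occupied space. We will assume $\alpha=\alpha_N\to0$. In the original units, this allows the preconditioners $(c-\Delta)^{-1}$ with $c\gg N^{4/3}$. An example is $c=N^2$, the order of the innermost binding energy. The choice $c=1$ of [2] is not covered.

### C. The Thomas-Fermi Hamiltonian

We use the following results from [15, 17, 18]. The functional $\frac35(6\pi^2)^{2/3}\int\rho^{5/3}-\int W\rho+D(\rho)$ has a unique minimizer $\rho_*$ among probability densities, with minimum $e_{\rm TF}$. The potential $U_*=W-\rho_**|x|^{-1}$ is positive and $O(|x|^{-4})$ at infinity, and $\rho_*=U_*^{3/2}/(6\pi^2)$. Finally, $E_N/N\to e_{\rm TF}$.

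Let $H_*=p^2-U_*=H_+-H_-$, where $H_\pm\ge0$ are the positive and negative parts, and let $\gamma_*=\mathbf 1(H_*<0)$. Since $U_*\in L^{3/2}\cap L^{5/2}$, Weyl's asymptotics for the number and the sum of eigenvalues [19] give

$$\operatorname{tr}\gamma_*=N+o(N),\qquad\operatorname{tr}(H_*\gamma_*)=N\big(e_{\rm TF}+D(\rho_*)\big)+o(N),\tag{5}$$

$$\operatorname{tr}\mathbf 1(-\delta\le H_*<0)=\omega(\delta)N+o(N),\qquad\lim_{\delta\to0}\omega(\delta)=0.\tag{6}$$

We also use the Lieb-Thirring inequalities [19], in the forms

$$\operatorname{tr}(p^2-u)_-\le CN\int u_+^{5/2},\qquad N\int\rho_\gamma^{5/3}\le C\operatorname{tr}(p^2\gamma).$$

In Sections II and III, constants $C$ depend only on the nuclei and on the constants in the hypotheses. The symbol $o(\cdot)$ refers to $N\to\infty$ with all other parameters fixed.

**Lemma 2.1.** *Let $\gamma$ be a projector of rank $N$. If $E(\gamma)\le CN$, then $\operatorname{tr}(p^2\gamma)\le CN$. The latter bound implies*

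$$\|V_\gamma\|_{C^{0,1/5}(\mathbb R^3)}\le C,\qquad\|X_\gamma\|_2\le CN^{-1/6}.\tag{7}$$

*Moreover $\operatorname{tr}(p^2\gamma_*)\le CN$, and every operator $0\le\Gamma\le1$ satisfies*

$$\operatorname{tr}(H_-\Gamma)\le CN^{2/3}(\operatorname{tr}\Gamma)^{1/3}.\tag{8}$$

**Proof.** For $M>0$ we have $\int(W-M)_+^{5/2}\le CM^{-1/2}$. Hence $\operatorname{tr}((p^2/2-W)Q)\ge-CN$ for any projector $Q$ of rank $O(N)$. Both kinetic bounds follow, because $\operatorname{tr}((p^2-W)\gamma)\le E(\gamma)$ and $\operatorname{tr}((p^2-W)\gamma_*)\le0$.

Next, $\rho_\gamma$ is bounded in $L^1\cap L^{5/3}$. So $V_\gamma$ is bounded, and $\nabla V_\gamma$ is bounded in $L^{15/4}$ by the Hardy-Littlewood-Sobolev inequality. Morrey's inequality gives the Hölder bound. Hardy's inequality gives $\|X_\gamma\|_2^2\le4N^{-2}\hbar^{-2}\operatorname{tr}(p^2\gamma)$.

Finally, $H_-\le M+(H_*+M)_-$ gives $\operatorname{tr}(H_-\Gamma)\le M\operatorname{tr}\Gamma+CNM^{-1/2}$. We optimize in $M$. ∎

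**Lemma 2.2.** *Approximate ground states satisfy $\|\gamma^{\rm gs}-\gamma_*\|_1=o(N)$. For a projector $\gamma$ of rank $N$, let $v=(\rho_\gamma-\rho_*)*|x|^{-1}$, so that $H_\gamma=H_*+v-X_\gamma$. Uniformly over $E(\gamma)\le CN$, and for each $\delta>0$,*

$$E(\gamma)-E_N=\operatorname{tr}(H_+\gamma)+\operatorname{tr}(H_-(1-\gamma))+ND(\rho_\gamma-\rho_*)+o(N),\tag{9}$$

$$\|\gamma-\gamma_*\|_2^2\le2\omega(\delta)N+2\delta^{-1}\operatorname{tr}(H_-(1-\gamma))+o(N),\tag{10}$$

$$\operatorname{tr}(v(\gamma-\gamma_*))=2ND(\rho_\gamma-\rho_*)+o(N),\tag{11}$$

$$\|[v,\gamma_*]\|_2^2=o(N).\tag{12}$$

**Proof.** The exchange energy is $o(N)$ by (7). Completing the square gives

$$E(\gamma)=\operatorname{tr}(H_*\gamma)+ND(\rho_\gamma-\rho_*)-ND(\rho_*)+o(N),$$

and (9) follows from (5). For (10), we use $\|\gamma-\gamma_*\|_2^2=2\operatorname{tr}(\gamma_*(1-\gamma))+o(N)$ and $\gamma_*\le\mathbf 1(-\delta\le H_*<0)+H_-/\delta$.

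The three terms on the right of (9) are nonnegative, so for $\gamma^{\rm gs}$ each is $o(N)$. Then (10) gives $\|\gamma^{\rm gs}-\gamma_*\|_2^2=o(N)$. The difference has rank $O(N)$, so its trace norm is $o(N)$. Together with $D(\rho_{\gamma^{\rm gs}}-\rho_*)\to0$ and the Cauchy-Schwarz inequality for $D$, this gives $\operatorname{tr}(v\gamma_*)=N\int v\rho_*+o(N)$, which is (11).

For (12), mollify $v$ at scale $\hbar^{1/2}$. The result $u$ satisfies $\|u-v\|_{L^\infty}\le C\hbar^{1/10}$ and $\|\nabla u\|_{L^\infty}\le C\hbar^{-1/2}$. For each negative eigenvalue $\lambda_i$ of $H_*$, with normalized eigenfunction $\psi_i$,

$$\langle u\psi_i,(H_*-\lambda_i)u\psi_i\rangle=\hbar^2\int|\nabla u|^2|\psi_i|^2\le C\hbar .$$

We sum over $i$. The part inside the range of $\gamma_*$ is $\sum_{i,j}(\lambda_j-\lambda_i)|\langle\psi_j,u\psi_i\rangle|^2=0$, and $H_*\ge0$ on the complement. Thus

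$$\sum_i|\lambda_i|\,\|(1-\gamma_*)u\psi_i\|^2\le C\hbar N.$$

By (6), $\|(1-\gamma_*)u\gamma_*\|_2^2\le C\omega(\delta)N+o(N)$ for every $\delta>0$, which proves (12). ∎

## III. GLOBAL CONVERGENCE

### A. The Basin of Attraction

**Theorem 3.1.** *For each $N$, let $\Phi(t)$ solve (2) with $0\le\alpha_N\to0$, or (4). Assume $E(\gamma(0))\le CN$. Let $\Phi^{\rm gs}$ be approximate ground states, and let $\sigma_1,\dots,\sigma_N$ be the singular values of the overlap matrix $(\Phi^{\rm gs})^*\Phi(0)$.*

*(a) One has*

$$\lim_{T\to\infty}\limsup_{N\to\infty}\frac1{NT}\int_0^T\|\gamma(t)-\gamma^{\rm gs}\|_2^2\,dt=0\tag{13}$$

*if and only if*

$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac1N\#\{j:\sigma_j\le\varepsilon\}=0.\tag{14}$$

*(b) Assume that, for large $N$, $\Phi(0)^*H_{\gamma(0)}\Phi(0)\le C$ and $\prod_j\sigma_j^2\ge e^{-\Sigma N}$, with $\Sigma$ fixed. Then, for every $t>0$,*

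$$\limsup_{N\to\infty}\frac{E(\gamma(t))-E_N}{N}\le\frac{\Sigma}{2t}.\tag{15}$$

**Remark 3.1.** The product $\prod_j\sigma_j^2$ is the squared overlap of the two Slater determinants. Thus (15) is the linear estimate (1), with the same constant, up to an error $o(N^{7/3})$ in the original units. The number $\Sigma$ may be arbitrarily large.

To prove the theorem, fix $0<\varepsilon<1/2$ and set

$$L=\log\frac1\varepsilon,\qquad A=\gamma_*+\varepsilon(1-\gamma_*),\qquad G=\Phi^*A^2\Phi,\qquad S=-\frac1N\log\det G\ge0.$$

Let $P=A\Phi G^{-1}\Phi^*A$ be the orthogonal projector onto the range of $A\Phi$. Let $\eta=\varepsilon^2\operatorname{tr}(G^{-1})/N\in(0,1]$. This number measures the proportion of occupied directions that are almost orthogonal to $\gamma_*$. We need two lemmas.

**Lemma 3.1.** *One has $\eta\le\varepsilon+S/L$ and*

$$\|P-\gamma_*\|_1+\operatorname{tr}(H_-(1-P))\le CN\eta^{1/3}+o(N),\qquad0\le\operatorname{tr}(H_+P)\le\operatorname{tr}(H_+\gamma).$$

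*If $\Phi^*H_*\Phi\le\lambda$, then also $\operatorname{tr}(H_+P)\le N(\lambda\eta+C\eta^{1/3})$.*

**Proof.** Choose the basis $(\varphi_j)$ of the range of $\gamma$ so that $G$ is diagonal, with entries $d_j\in[\varepsilon^2,1]$. Then $\eta=N^{-1}\sum r_j$, where $r_j=\varepsilon^2/d_j\le1$. We have $r_j\le\varepsilon$ unless $d_j<\varepsilon$, and the latter holds for at most $NS/L$ indices. This proves the first bound.

Since $P=\sum d_j^{-1}|A\varphi_j\rangle\langle A\varphi_j|$, we have $\operatorname{tr}((1-\gamma_*)P)\le\eta N$. By (5), also $\operatorname{tr}(\gamma_*(1-P))\le\eta N+o(N)$. Hence $\|P-\gamma_*\|_1\le CN\eta^{1/2}+o(N)$. The bound on $\operatorname{tr}(H_-(1-P))$ is (8) applied to $\gamma_*(1-P)\gamma_*$.

Finally, $AH_+A=\varepsilon^2H_+$ gives $\operatorname{tr}(H_+P)=\operatorname{tr}(H_+\Gamma)$, where $\Gamma=\sum r_j|\varphi_j\rangle\langle\varphi_j|\le\gamma$ has trace $\eta N$. For the last assertion, write $H_+=H_*+H_-$ and use (8). ∎

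**Lemma 3.2.** *Under the standing assumptions of Theorem 3.1, let*

$$\mathcal I=\frac1N\operatorname{tr}(H_+(\gamma-P))+\frac1N\operatorname{tr}(H_-(1-\gamma))+2D(\rho_\gamma-\rho_*).$$

*Each of these three terms is nonnegative, and $\mathcal I\le C$. Uniformly for $t\in[0,T]$,*

$$\Big|S(t)-S(0)+2\int_0^t\mathcal I\,d\tau\Big|\le C\int_0^t\eta^{1/3}d\tau+o(1).\tag{16}$$

*The constants $C$ do not depend on $\varepsilon$ or $T$.*

**Proof.** By (3), $E(\gamma(t))\le CN$ at all times. The assertions on $\mathcal I$ follow from Lemma 3.1 and (9).

The family $\Xi=A^2\Phi G^{-1}-\Phi$ satisfies $\Phi^*\Xi=0$, and $\|p\Xi\|_2\le C\varepsilon^{-2}\sqrt N$ by Lemma 2.1. Using it in (2), we get

$$N\dot S=-2\operatorname{Re}\langle\Xi,\dot\Phi\rangle=2\operatorname{Re}\langle\Xi,H_\gamma\Phi\rangle+2\alpha\operatorname{Re}\langle p\Xi,p\dot\Phi\rangle.$$

By (3), the modulus of the last term has time integral at most $C\varepsilon^{-2}N\sqrt{\alpha T}=o(N)$. Furthermore,

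$$\langle\Xi,H_\gamma\Phi\rangle=\operatorname{tr}(PAH_\gamma A^{-1})-\operatorname{tr}(H_\gamma\gamma).$$

The operator $A$ commutes with $H_*$. By (7) and (12), both $AX_\gamma A^{-1}$ and $AvA^{-1}-v=[A,v]A^{-1}$ have Hilbert-Schmidt norm $o(\sqrt N)$. Since $\|P\|_2=\sqrt N$,

$$S(t)-S(0)=-\frac2N\int_0^t\operatorname{tr}\big((H_*+v)(\gamma-P)\big)\,d\tau+o(1).$$

By (11), the trace equals

$$N\mathcal I-\operatorname{tr}(H_-(1-P))+\operatorname{tr}(v(\gamma_*-P))+o(N).$$

Lemma 3.1 and the boundedness of $v$ now give (16). ∎

**Proof (Theorem 3.1).** Replacing $\gamma_*$ by $\gamma^{\rm gs}$ in $A$ changes $S$ by at most $\varepsilon^{-2}\|\gamma_*-\gamma^{\rm gs}\|_1/N=o(1)$. Hence

$$S(0)=-\frac1N\sum_j\log\big(\varepsilon^2+(1-\varepsilon^2)\sigma_j^2\big)+o(1).\tag{17}$$

Let $\beta(\varepsilon)=\limsup_NS(0)/L$, and let $\nu(\varepsilon)$ be the upper limit in (14). For $0<\delta<1$, (17) gives

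$$(2L-\log2)\,\nu(\varepsilon)\le L\beta(\varepsilon)\le2L\nu(\delta)+2\log(1/\delta).$$

So (14) is equivalent to $\beta(\varepsilon)\to0$ as $\varepsilon\to0$.

Since $\mathcal I$ and $\eta$ are bounded, (16) implies

$$|S(t)-S(0)|\le Ct+o(1),\tag{18}$$

with $C$ independent of $\varepsilon$. By Lemma 3.1,

$$\limsup_N\sup_{t\le T}\eta(t)\le\bar\eta:=\varepsilon+\beta(\varepsilon)+CT/L.$$

We insert this in (16) and use $S(T)\ge0$:

$$\limsup_N\frac1T\int_0^T\mathcal I\,dt\le\frac{L\beta(\varepsilon)}{2T}+C\bar\eta^{1/3}.\tag{19}$$

*Part (a).* Assume (14). Take $\varepsilon=e^{-T/\theta}$ in (19), let $T\to\infty$, and then let $\theta\to0$. This shows that the left side of (19), with $\mathcal I$ replaced by its second term $N^{-1}\operatorname{tr}(H_-(1-\gamma))$, tends to zero as $T\to\infty$. That term does not depend on $\varepsilon$. Now (10), with $\delta\to0$, proves (13).

Conversely, the eigenvalues of $G$ are $c_j+(1-c_j)\varepsilon^2$, where the $c_j\in[0,1]$ are the eigenvalues of $\Phi^*\gamma_*\Phi$. Concavity of the logarithm gives

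$$S\le\frac{2L}N\sum_j(1-c_j)=\frac LN\|\gamma-\gamma^{\rm gs}\|_2^2+o(1).$$

Let $m(T)$ be the upper limit in (13). Averaging (18) over $[0,T]$ gives $\beta(\varepsilon)\le m(T)+CT/L$. If (13) holds, we let $\varepsilon\to0$ and then $T\to\infty$, and obtain (14).

*Part (b).* The operator $w=v-X_\gamma$ has bounded norm. Testing (2) with the columns of $\dot\Phi$ gives the matrix inequality

$$\frac d{dt}\Phi^*H_*\Phi=-2\dot\Phi^*(1+\alpha p^2)\dot\Phi-\dot\Phi^*w\Phi-\Phi^*w\dot\Phi\le\tfrac12\Phi^*w^2\Phi\le C.$$

Thus $\Phi^*H_*\Phi\le C(1+T)$ on $[0,T]$. By (9) and Lemma 3.1,

$$\frac{E(\gamma(t))-E_N}N\le\mathcal I+\frac1N\operatorname{tr}(H_+P)+o(1)\le\mathcal I+C(1+T)\eta^{1/3}+o(1).$$

Also $L\beta(\varepsilon)\le\Sigma$ by (17). Since the energy is nonincreasing, (19) yields

$$\limsup_N\frac{E(\gamma(T))-E_N}N\le\frac\Sigma{2T}+C(1+T)\Big(\varepsilon+\frac{\Sigma+CT}L\Big)^{1/3}.$$

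Letting $\varepsilon\to0$ proves (15). ∎

### B. Random Initial Orbitals

The hypotheses of Theorem 3.1(b) can be met without any knowledge of the ground state. Let $H_{\rm o}=p^2+|x|^2$. Almost sure statements hold for any joint law of the data corresponding to different $N$.

**Corollary 3.1.** *Let $\Phi(0)$ be obtained by orthonormalizing $N$ independent centered complex Gaussian functions with covariance $e^{-H_{\rm o}}$. There is a constant $\Sigma$, depending only on the nuclei, such that almost surely the flows of Theorem 3.1 satisfy (15) for all $t>0$.*

Here and in Section IV we use coherent states. For $z=(x,\xi)\in\mathbb R^6$, put $dz=dx\,d\xi/(2\pi)^3$ and

$$\psi_z(y)=(\pi\hbar)^{-3/4}e^{-|y-x|^2/(2\hbar)+i\xi\cdot y/\hbar},\qquad\operatorname{Op}(b)=N\int b(z)\,|\psi_z\rangle\langle\psi_z|\,dz.$$

The map $\operatorname{Op}$ preserves positivity, and

$$\operatorname{Op}(1)=1,\qquad\operatorname{tr}\operatorname{Op}(b)=N\int b\,dz,\qquad\|\operatorname{Op}(b)\|_2^2\le N\|b\|_{L^2}^2.\tag{20}$$

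**Proof.** We first choose suitable approximate ground states. The operator $\Gamma=\operatorname{Op}(\mathbf 1\{|\xi|^2<U_*(x)\})$ satisfies $0\le\Gamma\le1$ and $\operatorname{tr}\Gamma=N$. Its density is a Gaussian mollification of $N\rho_*$, and its kinetic energy per electron is the Thomas-Fermi one plus $3\hbar/2$. Hence $E(\Gamma)\le E_N+\delta_NN$ for some $0<\delta_N\to0$. Since $\rho_*=O(|x|^{-6})$, we also have $\operatorname{tr}(|x|^2\Gamma)\le CN$.

By Lieb's variational principle [20], a Hartree-Fock functional with repulsive interaction takes at some projector of rank $N$ a value no larger than at $\Gamma$. We apply it with the extra potential $\delta_N|x|^2$, and obtain $\gamma^{\rm gs}$ with

$$E(\gamma^{\rm gs})+\delta_N\operatorname{tr}(|x|^2\gamma^{\rm gs})\le E_N+C\delta_NN.$$

These are approximate ground states, and $\operatorname{tr}(H_{\rm o}\gamma^{\rm gs})\le CN$.

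Write the Gaussian family as $Y=e^{-H_{\rm o}/2}Z$, where $Z$ has independent standard complex Gaussian entries in the eigenbasis of $H_{\rm o}$. Let $Z_j$ be the block of rows with eigenvalue in $(j-1,j]$. It has at most $CNj^3$ rows, and the first $j$ blocks together have asymptotically $Nj^3/48$ rows.

The singular values of an $m\times N$ Gaussian matrix lie within $C(\sqrt N+u)$ of $\sqrt m$, with probability at least $1-2e^{-u^2}$ [21, Section 4.6]. By the Borel-Cantelli lemma, almost surely for large $N$, we have $\|Z_j\|^2\le CNj^3$ for all $j$, and $\sum_{j\le j_0}Z_j^*Z_j\ge N$ for a fixed $j_0$. Therefore

$$cN\le Y^*Y\le CN,\qquad Y^*p^2Y\le CN.\tag{21}$$

So $\Phi(0)^*p^2\Phi(0)\le C$, and (7) gives both energy hypotheses of Theorem 3.1.

The matrix $(\Phi^{\rm gs})^*Y$ equals $Q^{1/2}Z'$, where $Q=(\Phi^{\rm gs})^*e^{-H_{\rm o}}\Phi^{\rm gs}$ and $Z'$ is a standard Gaussian $N\times N$ matrix. Jensen's inequality, in an eigenbasis of $Q$, gives $\log\det Q\ge-\operatorname{tr}(H_{\rm o}\gamma^{\rm gs})\ge-CN$. The variable $|\det Z'|^2$ is a product of independent Gamma variables of shapes $1,\dots,N$, so $\mathbb E|\det Z'|^{-1}\le C^N/\sqrt{N!}$. By Markov's inequality and Borel-Cantelli, $|\det Z'|^2\ge(cN)^N$ eventually. With (21),

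$$\prod_j\sigma_j^2=\frac{\det Q\,|\det Z'|^2}{\det Y^*Y}\ge e^{-\Sigma N}.\qquad∎$$

## IV. TRIANGULAR FLOWS

### A. The Limit Dynamics

We now describe the trajectory itself, for a discretized problem. Fix $R$ with $\kappa=R^6/48>1$, and let $\Pi=\mathbf 1(H_{\rm o}\le R^2)$. Its range $\mathcal H_N$ is spanned by $n$ Hermite functions, with $n/N\to\kappa$. We consider (4) in $\mathcal H_N$, with $H_\gamma$ replaced by $\hat H=\Pi H_\gamma\Pi$. The initial family is uniformly distributed among the complex orthonormal $N$-tuples of $\mathcal H_N$. We write $\Phi_k=(\varphi_1,\dots,\varphi_k)$ and $\gamma_k=\Phi_k\Phi_k^*$. Constants may now depend on $R$. The bounds (7) hold because $\Pi p^2\Pi\le R^2$.

The corresponding phase space is $\Omega=\{|x|^2+|\xi|^2\le R^2\}$, of measure $\kappa$. Functions on $\Omega$ are extended by zero. For real $f\in L^2(\Omega)$, set $\rho_f=(2\pi)^{-3}\int f\,d\xi$ and

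$$h[f]=|\xi|^2-W+\rho_f*\frac1{|x|},\qquad\mathcal E(f)=\int_\Omega(|\xi|^2-W)f\,dz+D(\rho_f).$$

For $0<s\le1$, the limit equations are

$$f_t^s=\frac1{1+e^{\ell_t-m_t^s}},\qquad\int_\Omega f_t^s\,dz=s,\qquad\ell_t=2\int_0^th[f_\tau^1]\,d\tau,\tag{22}$$

where the constant $m_t^s$ is fixed by the second condition. We write $f_t=f_t^1$.

**Theorem 4.1.** *The system (22) has a unique solution with $\ell\in C^1([0,\infty);L^2(\Omega))$. Let $0<s\le1$ and $k=\lfloor sN\rfloor$. For the discretized triangular flow with uniformly random initial data, almost surely, for all $t\ge0$ and $b\in L^2(\Omega)$,*

$$\frac1N\operatorname{tr}\big(\operatorname{Op}(b)\gamma_k(t)\big)\to\int_\Omega bf_t^s\,dz,\qquad\frac1NE(\gamma(t))\to\mathcal E(f_t).$$

**Remark 4.1.** Each of the nested subspaces thus has a Fermi-Dirac distribution at temperature $1/(2t)$, for the time average of the mean-field Hamiltonian. The subspaces differ only by their chemical potentials.

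For real $b\in L^2(\Omega)$, define

$$\mathcal P_s(b)=\min_{m\in\mathbb R}\Big\{\int_\Omega\log(1+e^{b+m})\,dz-sm\Big\}.$$

Let $\mathcal F_s(b)=(1+e^{-b-m})^{-1}$ at the minimizing $m$, so that $\int\mathcal F_s(b)=s$. The second derivative of $\log(1+e^y)$ lies in $[0,1/4]$, and hence

$$0\le\mathcal P_s(b+a)-\mathcal P_s(b)-\int a\,\mathcal F_s(b)\le\tfrac18\|a\|_{L^2}^2.\tag{23}$$

So $\mathcal P_s$ is convex on $L^2(\Omega)$, with Lipschitz gradient $\mathcal F_s$. The system (22) is the globally Lipschitz ODE $\dot\ell=2h[\mathcal F_1(-\ell)]$, $\ell_0=0$. This gives existence and uniqueness.

For the convergence we need two lemmas. For a sequence of operators $B$, we write $B\sim b$ if $\|B-\operatorname{Op}(b)\|_2^2=o(N)$. The same notation is used along subsequences.

**Lemma 4.1.**

*(a) If $B\sim b$ and $B'\sim b'$ with $b,b'\in L^2$, then $N^{-1}\operatorname{tr}(BB')\to\int bb'$. If moreover $\|B'\|$ and $b'$ are bounded, then $BB'\sim bb'$ and $B'B\sim bb'$.*

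*(b) One has $\Pi(x,x)\le CNe^{-c|x|^2}$, $\Pi\sim\mathbf 1_\Omega$ and $\Pi p^2\Pi\sim|\xi|^2\mathbf 1_\Omega$.*

*(c) For $u\in L^2(\mathbb R^3)+L^\infty(\mathbb R^3)$, one has $\Pi u\Pi\sim u\mathbf 1_\Omega$. If $u_N\to u$ pointwise and boundedly, then $\Pi u_N\Pi\sim u\mathbf 1_\Omega$.*

**Proof.** For $b,b'\in C_c^\infty$, (a) is the usual symbolic calculus [22]. The general case follows from (20), by approximating first $b$ and then $b'$ in $L^2$.

The bound on $\Pi(x,x)$ follows from $\Pi\le e^{R^2-H_{\rm o}}$ and Mehler's formula

$$e^{-H_{\rm o}}(x,x)=(2\pi\hbar\sinh2\hbar)^{-3/2}e^{-|x|^2\tanh(\hbar)/\hbar}.$$

Let $\chi\in C_c^\infty(\mathbb R)$ and $u\in C_c^\infty(\mathbb R^3)$. By the functional calculus [22, Chaps. 8, 9], we have $\chi(H_{\rm o})\sim\chi(|z|^2)$, $p^2\chi(H_{\rm o})\sim|\xi|^2\chi(|z|^2)$ and $u\chi(H_{\rm o})\sim u\chi(|z|^2)$. The explicit spectrum of $H_{\rm o}$ gives

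$$N^{-1}\|\Pi-\chi(H_{\rm o})\|_2^2\to\int\big|\mathbf 1_\Omega-\chi(|z|^2)\big|^2dz,$$

so $\Pi\sim\mathbf 1_\Omega$. Taking $\chi=1$ on $[0,R^2]$ and using (a), we get (b), and (c) for smooth $u$. The rest of (c) follows from $\|\Pi u\Pi\|_2^2\le CN\int|u|^2e^{-c|x|^2}dx$. ∎

**Lemma 4.2.** *Let $k=\lfloor sN\rfloor$. Almost surely, for every real $b\in L^\infty(\Omega)$ and every bounded sequence of Hermitian operators $B\sim b$ on $\mathcal H_N$,*

$$\frac1N\log\det\big(\Phi_k(0)^*e^B\Phi_k(0)\big)\to\mathcal P_s(b)-\mathcal P_s(0).$$

*The operators may depend on $\Phi(0)$, and the statement also holds along subsequences.*

**Proof.** First fix $b$ and take $B=\Pi\operatorname{Op}(b)\Pi$, with eigenvalues $b_1,\dots,b_n$. Let $Z$ denote the logarithm of the determinant. The Cauchy-Binet formula and unitary invariance give

$$\mathbb Ee^Z=\binom nk^{-1}\sum_{|I|=k}e^{\sum_{i\in I}b_i}.$$

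For any $m$, the sum equals $e^{-km}\prod_i(1+e^{b_i+m})$ times the probability that independent Bernoulli variables of means $(1+e^{-b_i-m})^{-1}$ add up to $k$. Choose $m$ so that their sum has mean $k$. An integer mean is a mode of such a sum [23], so the probability is at least $1/(n+1)$. Thus

$$\log\sum_{|I|=k}e^{\sum_{i\in I}b_i}=\min_m\Big\{\sum_i\log(1+e^{b_i+m})-km\Big\}+O(\log n).$$

By Lemma 4.1 and polynomial approximation, $N^{-1}\sum_i\chi(b_i)\to\int_\Omega\chi(b)$ for continuous $\chi$. After division by $N$, the convex functions of $m$ in braces converge to a coercive limit, so their minima converge. The case $B=0$ handles the binomial coefficient. Hence $N^{-1}\log\mathbb Ee^Z\to\mathcal P_s(b)-\mathcal P_s(0)$.

As a function on the unitary group $U(n)$, with the Hilbert-Schmidt distance, $Z$ has Lipschitz constant at most $C_b\sqrt N$. A $\Lambda$-Lipschitz function on $U(n)$ deviates from its mean by $u$ with probability at most $2e^{-cnu^2/\Lambda^2}$ [24, Chap. 5]. So $Z-\mathbb EZ$ is subgaussian uniformly in $N$, and $\log\mathbb Ee^Z-\mathbb EZ$ is bounded. Borel-Cantelli gives the assertion for this $b$.

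Finally, replacing $B$ by $B'$ changes $Z$ by at most $C\sqrt N\|B-B'\|_2$, where $C$ depends only on a bound for $\|B\|$ and $\|B'\|$. It therefore suffices to use a countable family of functions $b$ that is $L^2$-dense in each ball of $L^\infty(\Omega)$ of integer radius. ∎

**Proof (Theorem 4.1).** We work on the event of Lemma 4.2, for the values $s$ and $1$. By (7) and Ascoli's theorem, every subsequence has a further subsequence along which $\Theta_N(t)=\int_0^tV_{\gamma(\tau)}d\tau$ converges locally uniformly in $(t,x)$ to some $\Theta$. Along it, put $\ell_t=2t(|\xi|^2-W)+2\Theta(t)$.

Fix $T\ge0$, $M>0$ and a real $b\in L^\infty(\Omega)$. Let $W_M=\min(W,M)$ and define, on $\mathcal H_N$,

$$B=\Pi\operatorname{Op}(b)\Pi,\qquad J_t=\Pi(p^2-W_M+V_{\gamma(t)})\Pi,\qquad K_t=\tfrac12B-\int_t^TJ_\tau\,d\tau .$$

The operators $K_t$ are bounded uniformly in $N$ and $t\in[0,T]$, and have bounded symbols. In particular $2K_0\sim b-\ell_T^M$, where $\ell_T^M$ is $\ell_T$ with $W$ replaced by $W_M$.

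By the triangular structure, $\dot\Phi_k=-\hat H\Phi_k+\Phi_k\mathsf T_k$, with a $k\times k$ matrix $\mathsf T_k$ of real trace. Let $Z_b(t)=\log\det(\Phi_k^*e^{2K_t}\Phi_k)$, and let $P$ be the orthogonal projector onto the range of $e^{K_t}\Phi_k$. Differentiation gives

$$\dot Z_b=2\operatorname{tr}\mathsf T_k+2\operatorname{Re}\operatorname{tr}\Big[P\Big(\int_0^1e^{\theta K}Je^{-\theta K}d\theta-e^K\hat He^{-K}\Big)\Big].\tag{24}$$

For fixed $t$, every subsequence has a further one along which $V_{\gamma(t)}$ converges locally uniformly. Along it, $J_t$ and $\hat H$ have symbols in $L^2$, by Lemma 4.1 and (7). Lemma 4.1(a) then shows that $\|[K,J]\|_2$ and $\|[K,\hat H]\|_2$ are $o(\sqrt N)$. They are also $O(\sqrt N)$ uniformly in $t$. By dominated convergence, we may remove the conjugations in the time integral of (24), at a cost $o(N)$.

The remaining term satisfies

$$|\operatorname{tr}(P(J-\hat H))|\le\operatorname{tr}(\Pi(W-W_M))+\sqrt N\|X_\gamma\|_2\le CN\|W-W_M\|_{L^1}+o(N),$$

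with $C$ independent of $M$. We integrate (24), apply Lemma 4.2 to $Z_b(0)$, and subtract the same identity for $b=0$. The terms $\operatorname{tr}\mathsf T_k$ cancel, and $Z_0(T)=0$. Letting $N\to\infty$ and then $M\to\infty$, we obtain

$$\frac1N\log\det\big(\Phi_k(T)^*e^B\Phi_k(T)\big)\to\mathcal P_s(b-\ell_T)-\mathcal P_s(-\ell_T).$$

By Jensen's inequality, the left side is at least $N^{-1}\operatorname{tr}(B\gamma_k(T))$. Replace $b$ by $\pm\delta b$, use (23), and let $\delta\to0$. This gives

$$\frac1N\operatorname{tr}\big(\operatorname{Op}(b)\gamma_k(T)\big)\to\int b\,\mathcal F_s(-\ell_T),\tag{25}$$

and (20) extends this to all $b\in L^2(\Omega)$.

Take $s=1$ and $f_t=\mathcal F_1(-\ell_t)$. Lemma 4.1(c), with $u=|\cdot-y|^{-1}$, and (25) show that $V_{\gamma(t)}\to\rho_{f_t}*|x|^{-1}$ pointwise. By dominated convergence, $\ell$ solves (22). Uniqueness then gives convergence of the whole sequence. Finally,

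$$E(\gamma)=\operatorname{tr}\big(\Pi(p^2-W+\tfrac12V_\gamma)\Pi\gamma\big)+o(N),$$

so the energy converges by Lemma 4.1 and (25). ∎

### B. The Rate of Convergence

The functional $\mathcal E$ is convex and continuous on $\{f\in L^2(\Omega):0\le f\le1,\ \int f=1\}$, so it has a minimizer $f_\infty$ there. Write $h_\infty=h[f_\infty]=|\xi|^2-U(x)$. The level sets of $h_\infty$ are null, so the first-order condition gives $f_\infty=\mathbf 1\{h_\infty<\mu\}$ for some $\mu$. Consequently,

$$e(t):=\mathcal E(f_t)-\mathcal E(f_\infty)=\int_\Omega|h_\infty-\mu|\,|f_t-f_\infty|\,dz+D(\rho_{f_t}-\rho_{f_\infty}).\tag{26}$$

The local density of states of $h_\infty$ and the density of states at the Fermi level are

$$g(x,\lambda)=\frac{(\lambda+U(x))_+^{1/2}}{4\pi^2}\,\mathbf 1\{\lambda+U(x)<R^2-|x|^2\},\qquad g_F=\int g(x,\mu)\,dx.$$

Let $E_N^R$ be the minimum of the Hartree-Fock energy over orbitals in $\mathcal H_N$.

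**Theorem 4.2.** *In the setting of Theorem 4.1, almost surely,*

$$\sup_{t\ge0}\Big|\frac{E(\gamma(t))-E_N^R}N-e(t)\Big|\to0.\tag{27}$$

*One has $0<g_F<\infty$, and*

$$e(t)\le\frac{1+\log\kappa}{2t}\quad(t>0),\qquad\lim_{t\to\infty}t^2e(t)=\frac{\pi^2}{24}\,g_F.\tag{28}$$

*As $t\to\infty$, each $f_t^s$ converges in $L^1$ to the indicator function of the sublevel set of $h_\infty$ of measure $s$.*

**Remark 4.2.** The first bound in (28) does not depend on the nuclei, and is logarithmic in the number of basis functions per electron. The limit in (28) is Sommerfeld's formula $\frac{\pi^2}6g_F\vartheta^2$ for the thermal energy of a Fermi gas [25], at temperature $\vartheta=1/(2t)$.

The proof uses a regularity property of the density of states.

**Lemma 4.3.** *One has $0<g_F<\infty$ and $\int|g(x,\mu+y)-g(x,\mu)|\,dx\le C|y|^{1/2}$ for all real $y$.*

**Proof.** The function $g$ is bounded and vanishes for $|x|\ge R$, so we may assume $|y|\le1$. The ratio $(\mu+U)/(R^2-|x|^2)$ is continuous on the open ball minus the nuclei, which is connected. If it avoided $(0,1)$, then $\int f_\infty$ would be $0$ or $\kappa$. Hence $g_F>0$.

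Let $u=\mu+U+|x|^2-R^2$. The integrand is at most $C|y|^{1/2}$ outside the set $\{|x|\le R:|u|\le|y|\}$. This set lies in a fixed compact set containing no nucleus. Away from the nuclei, the density

$$\rho_{f_\infty}=(6\pi^2)^{-1}\min\{(\mu+U)_+,(R^2-|x|^2)_+\}^{3/2}$$

is locally Lipschitz. So $u$ is $C^2$ there, with $\Delta u=4\pi\rho_{f_\infty}+6\ge6$. Cover the compact set by finitely many cubes, on each of which some $\partial_i^2u\ge1$. On each segment of such a cube in direction $i$, the set $\{|u|\le|y|\}$ has length at most $C|y|^{1/2}$. Fubini's theorem concludes. ∎

**Proof (Theorem 4.2).** By Theorem 4.1, $e$ is a limit of nonincreasing functions, hence nonincreasing. Define

$$\mathcal S(t)=\mathcal P_1(-\ell_t)+\int\ell_tf_\infty.$$

We have $\mathcal S\ge0$, because $\log(1+e^y)\ge yf_\infty$. Taking $m=-\log\kappa$ gives $\mathcal S(0)\le1+\log\kappa$. By (22) and the convexity of $\mathcal E$,

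$$\dot{\mathcal S}=-2\int h[f_t]\,(f_t-f_\infty)\le-2e.\tag{29}$$

This proves the first bound in (28).

*Uniformity in time.* For any projector $\gamma$ of rank $N$ in $\mathcal H_N$, positivity of $D$ gives

$$E(\gamma)\ge\operatorname{tr}((p^2-U)\gamma)-ND(\rho_{f_\infty})-o(N).$$

Since $\Pi(p^2-U-\mu)\Pi\sim(h_\infty-\mu)\mathbf 1_\Omega$, (20) gives $\operatorname{tr}((p^2-U-\mu)\gamma)\ge-N\int_\Omega(h_\infty-\mu)_--o(N)$. Hence $\liminf E_N^R/N\ge\mathcal E(f_\infty)$. The matching upper bound follows from Theorem 4.1 and $e(t)\to0$.

The functions $(E(\gamma(t))-E_N^R)/N$ are nonnegative and nonincreasing. They converge pointwise to $e$, which is continuous and vanishes at infinity. The convergence is therefore uniform, which is (27).

*An upper bound in the mean.* We compare with the linear flow generated by $h_\infty$. Let $q_t=\int_0^t(\rho_{f_\tau}-\rho_{f_\infty})\,d\tau$ and $\theta_t=q_t*|x|^{-1}$, so that $\ell_t=2th_\infty+2\theta_t$. By (23),

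$$\tilde{\mathcal S}(t):=\mathcal P_1(-2th_\infty)+2t\int h_\infty f_\infty\ \ge\ \mathcal S+2\int\theta_t(f_t-f_\infty)=\mathcal S+2\frac d{dt}D(q_t).$$

With (29), this gives

$$\frac d{dt}\big(t\mathcal S+2D(q_t)\big)\le\tilde{\mathcal S}-2te.$$

The differentiated quantity is nonnegative and vanishes at $t=0$. Thus $\int_0^T2te\,dt\le\int_0^T\tilde{\mathcal S}\,dt$. Taking $m=2t\mu$ and using Lemma 4.3,

$$\tilde{\mathcal S}(t)\le\int_\Omega\log\big(1+e^{-2t|h_\infty-\mu|}\big)\,dz=\frac{\pi^2g_F}{12t}+O(t^{-3/2}).$$

With $a=\pi^2g_F/24$, we conclude that

$$\int_1^T\big(t^2e(t)-a\big)\frac{dt}t\le C\qquad(T\ge1).\tag{30}$$

*A pointwise lower bound.* Let $F(y)=(1+e^y)^{-1}$. Then $f_t=F(2t(h_\infty-\mu)+w_t(x))$, where $w_t$ does not depend on $\xi$. For $y\ge0$ and any $w$,

$$F(y+w)+F(y-w)=1-\frac{\sinh y}{\cosh y+\cosh w}\ge2F(y).$$

In (26), keep only the integral over $|h_\infty-\mu|\le y_0=t^{-9/10}$, and replace $g(x,\mu+y)$ by $g(x,\mu)$. By Lemma 4.3, for $t\ge1$,

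$$e(t)\ge2g_F\int_0^{y_0}yF(2ty)\,dy-Cy_0^{5/2}\ge at^{-2}-Ct^{-9/4}.\tag{31}$$

*The limit.* By (30) and (31), $\int_1^\infty|t^2e-a|\,dt/t<\infty$. For $0<r<1$, monotonicity of $e$ gives, as $T\to\infty$,

$$\frac{1-r^2}2\,T^2e(T)\le\int_{rT}^Tte\,dt=a\log\frac1r+o(1).$$

Letting $r\to1$ yields $\limsup T^2e(T)\le a$. With (31), this proves (28).

Finally, (26) shows that $f_t\to f_\infty$ in $L^2$, so $\|\theta_t\|_{L^\infty}/t\to0$. Along any sequence $t\to\infty$ for which $m_t^s/(2t)$ has a limit $\mu'\in[-\infty,\infty]$, the functions $f_t^s$ converge almost everywhere to $\mathbf 1\{h_\infty<\mu'\}$. This set has measure $s$, which proves the last assertion. ∎

## V. CONCLUSION

For large neutral systems, and at the Thomas-Fermi order of accuracy, the nonconvexity of the Hartree-Fock problem does not obstruct the $L^2$ flow, the triangular flow, or the $H^1$ flows of vanishing weight. Their basin of attraction is described by the overlap condition (14). With bounded initial orbital energies and an overlap that is at worst exponentially small, they satisfy the linear estimate (1). In a Hermite basis and from a random start, the triangular flow follows the explicit annealing (22), and sorts the orbitals by energy in the limit.

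Three questions are not settled here. We give no rate for the errors $o(1)$ in $N$, so the results do not resolve the Scott correction or the exchange energy. We treat continuous time only. Finally, for a fixed weight $\alpha>0$ the Sobolev term in the proof of Lemma 3.2 is no longer negligible, and convergence of that flow from a random start would need another argument.
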